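# The Onset of Complete Learning in Experimentation Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a two state experimentation problem, learning can stop at a confounding belief unless the discount factor $\delta$ exceeds a critical value. I determine how this trap gives way. Learning is always complete above an explicit threshold $\delta^*$. Outside a knife-edge case, one of two things happens. Either the trap breaks before $\delta^*$, and the value of experimenting at the confounding belief then grows at least polynomially. Or $\delta^*$ is the exact critical discount factor, and this value equals $\exp\{-(\Lambda+o(1))/\sqrt{\delta-\delta^*}\}$ for an explicit constant $\Lambda$. Consequences include: (a) in the second case, the time needed to leave an attracting trap is exponential in $1/\sqrt{\delta-\delta^*}$, with a known rate; (b) the critical discount factor of McLennan's monopolist has a closed form on an open set of demand parameters.

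## 1 Introduction

This paper asks how much patience a Bayesian experimenter needs to learn the truth, and what happens when she has barely enough. There are two states and a continuum of actions. One action is uninformative, and at one belief $x^*$, the *confounding belief*, it is also myopically best. An impatient decision maker who holds this belief keeps it forever. A patient one experiments and eventually learns the state. A critical discount factor $\delta_c$ separates the two.

Anderson and Smith (2006) approach $\delta_c$ through the convexity of the value function. Near $x^*$, each observation multiplies the distance to $x^*$ by a random factor. If the discounted second moment of this factor exceeds one, then curvature explodes and the trap cannot survive. But the factor depends on the slope of the optimal policy at $x^*$, which is unknown and whose existence they assume. Substituting the myopic slope gives only a sufficient condition for complete learning.

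The right slope is twice the myopic one. It yields a threshold $\delta^*$ in terms of primitives, and Proposition 1 shows that $\delta_c\le\delta^*$, with no assumption on optimal policies.

The main result, Proposition 2, describes the transition. Let $G(\delta)$ be the gain from optimal experimentation at $x^*$. If $\delta_c<\delta^*$, then $G$ is bounded between two powers of $\delta-\delta_c$. Otherwise, barring a knife-edge case,

$$G(\delta)=\exp\left(-\frac{\Lambda+o(1)}{\sqrt{\delta-\delta^*}}\right).$$

The gain then vanishes faster than any power of $\delta-\delta^*$. This holds even when payoffs and outcome probabilities are polynomials. The constant $\Lambda$ depends only on derivatives of the primitives at the trap.

Complete learning can therefore say very little about behavior. Proposition 3 shows that an attracting trap, just above its threshold, still holds beliefs for a time exponential in $1/\sqrt{\delta-\delta^*}$. Proposition 4 shows that both kinds of transition occur for the monopolist of McLennan (1984), and computes $\delta_c$ on an open set of parameters. I do not identify the exponent in the polynomial case, and in the knife-edge case I prove only the lower bound on $G$.

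The proofs build on Anderson and Smith's use of the monotonicity of the Bellman operator. The lower bound follows a Riccati recursion through the bottleneck left when its two fixed points merge. The matching upper bound is harder, since the value function is not known to be smooth. I deform a merely convex supersolution into one with an explicit form near the trap, and then perturb the discount factor.

Incomplete learning goes back to Rothschild (1974) and McLennan (1984), and Easley and Kiefer (1988) showed that enough patience removes confounding beliefs. Keller and Rady (1999) found two regimes of experimentation in a continuous time model, including the case of a fixed state. In light of their work, I claim no novelty for the local quadratic calculation in §2. Harrison, Keskin, and Zeevi (2012) and Loertscher and McLennan (2012) give conditions under which a trap attracts beliefs. Kaji, Kandori, and Yamamoto (2026) show that learning fails for every $\delta<1$ in a Gaussian regression. The closest result on the onset of learning is due to Jia (2026). In a finite horizon minimax problem, he finds an exact threshold and a fourth power law with a logarithmic correction. I know of no earlier onset law for a discounted Bayesian problem.

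The form of the singularity is familiar in physics (Kosterlitz, 1974). So are its origin in merging fixed points (Kaplan, Lee, Son, and Stephanov, 2009) and the bottleneck estimate (Pomeau and Manneville, 1980).

An example comes first, in §2, and the model follows in §3. The lower bound is proved in §4 and the main result in §5. The time to learn and the monopolist are treated in §6.

## 2 A Motivational Example

A monopolist with no costs charges a price $a\in[3/4,3/2]$ to one customer per period. A sale occurs with chance $(3-a)/4$ in state $H$ and $(3-2a)/2$ in state $L$. The demand curves cross at $a=1$. This price is myopically optimal when the belief $x$ in state $H$ equals $2/3$.

Put $u=a-1$ and $y=\frac34(x-\frac23)$. To second order, twice the gain in profit over the price 1 is $2yu-u^2$. To first order, $y$ moves to $y\pm u/4$ with equal chances. Trying the value $qy^2$ and the policy $u=my$ leads to

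$$q=\max_m\left\{(1-\delta)(2m-m^2)+\delta q\left(1+\frac{m^2}{16}\right)\right\},\qquad\text{or}\qquad q-\frac{\delta}{1-\delta}\,\frac{q^2}{16}=1. \tag{1}$$

The two roots merge at $\delta=4/5$, where $q=m=2$. There $y$ moves to $3y/2$ or $y/2$, which happens to be the process in Anderson and Smith's own opening example. Their criterion with the myopic slope $m=1$ would instead give the threshold $16/17$.

Slightly above $4/5$, value iteration spends about $(\delta-4/5)^{-1/2}$ rounds near $q=2$ before the curvature takes off. An experiment at $x^*$ thus pays only as the first step of a very long plan. The plan must stay where the quadratic approximation is valid, while the beliefs that matter move outward geometrically. So the first experiment must be exponentially small.

This reasoning is local, and it ignores large experiments and nonlinear policies. Its conclusion is nevertheless correct here. Propositions 2 and 4 show that $\delta_c=4/5$ and

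$$\lim_{\delta\downarrow4/5}\sqrt{\delta-4/5}\,\log G(\delta)=-\frac{2\pi}{5}(9\log3-10\log2)\approx-3.71. \tag{2}$$

## 3 The Model

The state is $\theta\in\{H,L\}$, and $x$ is the belief in $H$. Each period the decision maker picks an action $a$ from a compact interval and earns the expected payoff $\Pi^\theta(a)$. She observes only an outcome $\sigma$. It has density $f^\theta(\sigma,a)$ with respect to a finite measure of full support on a compact metric space, which may be finite.

Write $f=xf^H+(1-x)f^L$ and $\Pi(x,a)=x\Pi^H(a)+(1-x)\Pi^L(a)$. The posterior is $x'=xf^H/f$, and the value function solves

$$v_\delta(x)=\max_a\left\{(1-\delta)\Pi(x,a)+\delta\int v_\delta(x')f\,d\sigma\right\}. \tag{3}$$

**Assumption 1 (Smoothness).** *The functions $f^\theta$ and $\Pi^\theta$ are continuous. Exactly one action $\hat a$ has $f^H(\cdot,\hat a)=f^L(\cdot,\hat a)$, and it is interior. Near $\hat a$, the payoffs are $C^3$, and the densities are positive with two jointly continuous derivatives in $a$.*

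**Assumption 2 (A Regular Trap).** *For some $x^*\in(0,1)$, the action $\hat a$ uniquely maximizes $\Pi(x^*,\cdot)$. At $(x^*,\hat a)$, we have $\Pi_{aa}<0$, $\Pi_{xa}\ne0$, and $f^H_a(\cdot,\hat a)\neq f^L_a(\cdot,\hat a)$.*

Both assumptions are maintained throughout. As is standard, $v_\delta$ is continuous and convex, and optimal policies choose maximizers in (3) (Easley and Kiefer, 1988).

Say that *learning is complete* if beliefs converge almost surely to the truth, from every prior and under every optimal policy. Define

$$G(\delta)=v_\delta(x^*)-\Pi(x^*,\hat a),\qquad \delta_c=\sup\{\delta:G(\delta)=0\}.$$

**The constants.** The myopic policy has slope $b=-\Pi_{xa}/\Pi_{aa}$ at $x^*$. Let $E$ denote expectation under the common density $f^H(\cdot,\hat a)$, and put

$$\xi=b\,x^*(1-x^*)\frac{f^H_a(\sigma,\hat a)-f^L_a(\sigma,\hat a)}{f^H(\sigma,\hat a)},\qquad R_m=1+m\xi,\qquad \Phi_m(\alpha)=E|R_m|^\alpha. \tag{4}$$

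The variable $\xi$ is bounded, with mean zero and variance $\kappa>0$. Write $R=R_2$ and $\Phi=\Phi_2$, and define

$$\delta^*=\frac1{\Phi(2)}=\frac1{1+4\kappa},\qquad \Lambda=\frac{2\pi(\delta^*)^{3/2}}{\sqrt{1-\delta^*}}\;\Phi'(2). \tag{5}$$

Here $\Phi'(2)=E[R^2\log|R|]$ is positive, because $\Phi$ is convex and $\Phi(0+)\le1<\Phi(2)$. Expressions such as $R^2\log|R|$ are read as zero when $R=0$.

It is easier to work with the odds $r=\delta/(1-\delta)$. Set

$$r^*=\frac1{4\kappa},\qquad r=r^*(1+\varepsilon),\qquad \Gamma=r^*\Phi'(2).$$

Since $\varepsilon=(\delta-\delta^*)/[\delta^*(1-\delta)]$, we have $\Lambda/\sqrt{\delta-\delta^*}\sim2\pi\Gamma/\sqrt\varepsilon$ as $\delta\downarrow\delta^*$.

**Local coordinates.** Rescale payoffs so that $\Pi_{aa}(x^*,\hat a)=-2$. Put

$$y=b(x-x^*),\qquad u=a-\hat a,\qquad n=|y|+|u|.$$

Let $g(y,u)=\Pi(x,a)-\Pi(x,\hat a)$ and $V_r(y)=v_\delta(x)-\Pi(x,\hat a)$. Then $V_r\ge0$ and $G=V_r(0)$. Taylor's theorem and the identity $x'-x=x(1-x)(f^H-f^L)/f$ give, uniformly in $\sigma$ for small $n$,

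$$g=2yu-u^2+O(u^2n),\qquad y'=y+u\xi+O(|u|n),\qquad f=f^H(\sigma,\hat a)\big(1+O(|u|)\big). \tag{6}$$

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on parameters already fixed, but never on $y$, $u$, $\varepsilon$ or the date. For all $(y,u)$ we have $|y'-y|\le C|u|$, and so $|y'|\le C_0n$ for a fixed $C_0\geq1$. Taking $u$ to be a small multiple of $y$ shows that the myopic value obeys $V_0(y)=\max_ug\ge cy^2$.

For a bounded Borel function $W$, let $PW(y,u)$ be the expectation of $W(y')$. Define the *Bellman residual*

$$\mathcal D_rW=g+\mathcal L_rW,\qquad\text{where}\quad \mathcal L_rW=r(PW-W)-W. \tag{7}$$

Equation (3) says that $\max_u\mathcal D_rV_r=0$. The residual is affine in $W$, and it is continuous in $(y,u)$ when $W$ is continuous. Let $\mathcal D^0_r$ be its linearized version, with $2yu-u^2$ in place of $g$ and $EW(y+u\xi)$ in place of $PW$. Call $W$ *tame* if $W(0)=0$ and, for all small $t$, it has Lipschitz constant $Ct$ on $[-t,t]$.

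**Lemma 1.** *(a) If $\mathcal D_rW\le w$ everywhere, for a constant $w$, then $V_r\le W+w$.*

*(b) If $W$ is tame, then $PW=EW(y+u\xi)+O(n^3)$, and so $\mathcal D_rW=\mathcal D^0_rW+O(n^3)$.*

**Proof:** Let $M=\sup(V_r-W)$. At any $y$, with $u$ optimal,
$$0=\mathcal D_rV_r\le w+rM-(1+r)(V_r-W)(y).$$
Taking the supremum over $y$ gives $M\le w$. For (b), use (6). The error in $y'$ is $O(n^2)$ and is multiplied by a Lipschitz constant $O(n)$. The error in the density is $O(n)$ and is multiplied by $W=O(n^2)$. $\square$

In particular,

$$\mathcal D_r(2y^2)=-\tfrac12(u-2y)^2+\tfrac12\varepsilon u^2+O(n^3). \tag{8}$$

**Lemma 2.** *If $r<r'$, then $V_r\le V_{r'}\le V_r+C(r'-r)$. Also $\delta_c>0$. Learning is complete if and only if $G(\delta)>0$, that is, if and only if $\delta>\delta_c$.*

**Proof:** Jensen's inequality gives $PV_{r'}\ge V_{r'}$, so $\mathcal D_rV_{r'}\le0$. Also $\mathcal D_{r'}V_r\le C(r'-r)$. Lemma 1 yields the first claim.

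Assumption 2 gives $g\le C|y||u|-cu^2$ everywhere. So $\mathcal D_r(My^2)\le C|y||u|-cu^2-My^2+CrMu^2$. This is nonpositive if we take $M$ large and then $r$ small. Hence $\delta_c>0$.

If $G=0$, then playing $\hat a$ forever is optimal at $x^*$. If $G>0$, then $\mathcal D_rV_r(y,0)=-V_r(y)<0$ for all $y$. The compact set of optimal pairs therefore misses $\{u=0\}$. Beliefs form a bounded martingale, so they converge and their conditional variances are almost surely summable. The conditional variance is continuous in $(y,u)$, and vanishes only if $u=0$ or $x\in\{0,1\}$. So the limit belief is 0 or 1. Being a conditional probability of $H$, it is almost surely correct. $\square$

**Lemma 3.** *Let $r$ range over a compact subset of $(0,\infty)$. Then $V_r(y)\le C(y^2+G)$. If $d=t+\sqrt G$ is small, then $V_r$ has Lipschitz constant $Cd$ on $[-t,t]$. If $G$ is small, then $V_r(y)\ge c(y^2+G)$.*

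**Proof:** The variable $\xi$ takes both signs. Given a small $y$, an action $u=C|y|$ taken at belief $x^*$ therefore moves $y'$ beyond $y$ with chance at least $c$. On this event, convexity gives $V_r(y)\le G+V_r(y')$. But $\mathcal D_rV_r(0,u)\le0$ gives $rPV_r(0,u)\le(1+r)G+Cu^2$. This proves the first claim for small $y$, and boundedness covers the rest.

A convex function with values in $[0,Cd^2]$ on $[-2d,2d]$ has slopes $O(d)$ on $[-d,d]$. This is the second claim. It implies that $V_r\ge G/2$ for $|y|\le c\sqrt G$. Together with $V_r\ge cy^2$, this gives the third. $\square$

## 4 The Analysis with Linear Policies

A plan that sets $u$ proportional to $y$, with a slope that varies over time, bounds the value from below. At a fixed point of (1) the best slope equals $q$, and I use this slope away from fixed points too. The resulting curvatures obey

$$q_0=1,\qquad q_{t+1}=q_t+\tfrac14(1-\delta)\,q_t\left[(q_t-2)^2+\varepsilon q_t^2\right]. \tag{9}$$

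A second power of $|y|$ keeps track of the error in the quadratic approximation.

**Lemma 4.** *Fix $\nu\in(0,1]$. For all $\varepsilon\in[0,1]$, and all $t$ such that $q_j\le5$ for $j<t$,*

$$V_r(y)\ge q_ty^2-K_t|y|^{2+\nu},\qquad\text{where}\quad K_t=C(t+1)\prod_{j<t}\max\{1,\ \delta\Phi_{q_j}(2+\nu)+\nu^2\}. \tag{10}$$

**Proof:** All the $q_t$ concerned lie in $[1,50]$. By (6), there is $\rho>0$ such that $P|y|^{2+\nu}\le(\Phi_q(2+\nu)+\nu^2)|y|^{2+\nu}$ whenever $|y|\le\rho$, $u=qy$ and $q\in[1,5]$. Take $C\ge50\rho^{-\nu}$ in (10). The bound is then trivial for $|y|>\rho$, since its right side is negative.

Let $|y|\le\rho$. The case $t=0$ follows from $V_r\ge g(y,y)$. Given (10) at $t$, play $u=q_ty$ in the Bellman equation:

$$V_r(y)\ge\left[(1-\delta)(2q_t-q_t^2)+\delta q_t(1+\kappa q_t^2)\right]y^2-O(|y|^3)-K_t\left[\delta\Phi_{q_t}(2+\nu)+\nu^2\right]|y|^{2+\nu}.$$

The first bracket is $q_{t+1}$, because $\delta\kappa=(1-\delta)(1+\varepsilon)/4$. The cubic error does not involve $K_t$. So for $C$ large the last two terms total at least $-K_{t+1}|y|^{2+\nu}$. $\square$

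When $\varepsilon=0$, the recursion stays in $[1,2]$, and $2-q_{t+1}\le(2-q_t)-c(2-q_t)^2$. Hence $2-q_t\le C/t$. Take $\nu=1$, so that $K_t\le C^{t+1}$, and let $t$ be a small multiple of $|\log|y||$. For small $y$ this gives

$$V_{r^*}(y)\ge y^2\left(2-\frac{C}{|\log|y||}\right). \tag{11}$$

When $\varepsilon>0$, the recursion gets past 2, and the trap breaks.

**Proposition 1.** *Learning is complete for every $\delta>\delta^*$. Moreover,*
$$\liminf_{\delta\downarrow\delta^*}\sqrt{\delta-\delta^*}\,\log G(\delta)\ge-\Lambda.$$

**Proof:** Let $\varepsilon\in(0,1]$. The increments in (9) are at least $c\varepsilon$, so there is a first date $N$ with $q_N>5$. Play a small $u$ at $y=0$, and apply (10):

$$G\ge(1-\delta)\left(\tfrac54-1\right)u^2-CK_N|u|^{2+\nu}.$$

Choosing $|u|=cK_N^{-1/\nu}$ gives $G\ge cK_N^{-2/\nu}>0$. Lemma 2 then yields the first claim.

To estimate $N$, fix a small $\zeta>0$. The number of dates $t<N$ with $|q_t-2|>\zeta$ is bounded uniformly in $\varepsilon$. At any other date, $h=q_t-2$ rises by
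$$\tfrac12(1-\delta^*)(h^2+4\varepsilon)\big(1+O(\zeta+\varepsilon)\big),$$
and $h^2+4\varepsilon$ changes by a factor $1+O(\zeta+\varepsilon)$ over the step. Comparing with an integral,

$$N=\big(1+O(\zeta+\varepsilon)\big)\frac{2}{1-\delta^*}\int_{-\zeta}^{\zeta}\frac{dh}{h^2+4\varepsilon}+O_\zeta(1).$$

So $\sqrt\varepsilon N\to\pi/(1-\delta^*)$. Since all but boundedly many $q_t$ lie within any given distance of 2, we also have $N^{-1}\log K_N\to\log[\delta^*\Phi(2+\nu)+\nu^2]$. Therefore

$$\liminf_{\varepsilon\downarrow0}\sqrt\varepsilon\log G\ge-\frac{2\pi}{1-\delta^*}\cdot\frac{\log[\delta^*\Phi(2+\nu)+\nu^2]}{\nu}.$$

Recall that $\delta^*\Phi(2)=1$. As $\nu\downarrow0$, the right side tends to $-2\pi\Gamma$. $\square$

## 5 The Value Function Near the Threshold

Local data cannot decide whether the trap lasts until $\delta^*$, since a distant action may offer cheap information. One number summarizes the global features that matter. Add the subsidy $\eta(a-\hat a)^4$ to the payoff in both states. This changes neither $\delta^*$ nor $\Lambda$. The *margin* of the problem is the supremum of those $\eta\in\mathbb R$ for which the subsidized problem has $G(\delta^*)=0$.

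The subsidized gain is continuous and nondecreasing in $\eta$, and positive for large $\eta$. So by Proposition 1, $\delta_c=\delta^*$ exactly when the margin is nonnegative. Lemma 5 below shows that the margin is finite. A subsidy $\eta$ lowers it by $\eta$, so a zero margin is a knife-edge case.

**Proposition 2.** *(a) If the margin is positive, then $\delta_c=\delta^*$ and*
$$\lim_{\delta\downarrow\delta^*}\sqrt{\delta-\delta^*}\,\log G(\delta)=-\Lambda.$$

*(b) If the margin is negative, then $\delta_c<\delta^*$. For some $J<\infty$ and all $\delta$ slightly above $\delta_c$,*
$$c(\delta-\delta_c)^J\le G(\delta)\le C(\delta-\delta_c).$$

### 5.1 A Positive Margin

Write $\mathcal D=\mathcal D_{r^*}$, and likewise $\mathcal D^0$ and $\mathcal L$. Put $s=\log|y|$ and $\ell=|\log n|$. "Near the origin" means for all small $n>0$.

**Lemma 5.** *For each $\lambda\in(0,1]$, the function $W=2y^2-\lambda|y|^{5/2}$ satisfies*

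$$\mathcal DW\le-c\left[(u-2y)^2+n^{5/2}\right]\quad\text{near the origin.} \tag{12}$$

*The margin is finite.*

**Proof:** By (8) and Lemma 1,
$$\mathcal DW=-\tfrac12(u-2y)^2-\lambda\left[r^*E|y+u\xi|^{5/2}-(1+r^*)|y|^{5/2}\right]+O(n^3).$$
Now $r^*\Phi(5/2)>r^*\Phi(2)=1+r^*$. So the bracket exceeds $cn^{5/2}$ when $u/y$ is close to 2. Elsewhere $(u-2y)^2\ge cn^2$, and the first term dominates.

Next, alter $W$ away from zero so that it is continuous and positive for $y\ne0$. Then $\mathcal DW(y,0)<0$ for $y\neq0$. By (12) and compactness, $\mathcal DW\le0$ whenever $|u|$ is small. Hence $\mathcal DW\le Cu^4$ everywhere, and by Lemma 1 the margin is at least $-C$. $\square$

The upper bound uses functions $y^2(2+h(s))$ whose curvature varies slowly with the scale $s$. Say that $h$ is *of class $M$* if it is $C^2$ on $(-\infty,-1]$, with $|h^{(j)}(s)|\le M|s|^{-1-j}$ for $j=0,1,2$. Call $(y,u)$ *aligned* if $y\ne0$ and $u=(2+\mu)y$ with $|\mu|\le1$. All other pairs have $|u-2y|\ge n/4$.

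**Lemma 6.** *Fix $M$ and $\beta\in(0,2\Gamma)$. Let $\varphi(y)=y^2h(s)$, with $\varphi(0)=0$. The following hold near the origin, uniformly over $h$ of class $M$ and small $\varepsilon\ge0$.*

*(a) We have $\mathcal L_r\varphi=O(n^2/\ell)$. At aligned pairs,*

$$\frac{\mathcal L_r\varphi}{y^2}=\mu h(s)+\Gamma h'(s)+O\!\left(\frac{\mu^2+\varepsilon+s^{-2}}{|s|}\right). \tag{13}$$

*(b) The residual $\mathcal D_r(2y^2+\varphi)$ is at most $-cn^2$ at nonaligned pairs, and at most $Cy^2$ at aligned pairs. It is at most $-cy^2/s^2$ at any aligned pair where*

$$-\beta h'(s)=h(s)^2+4\varepsilon\ge\beta^2/s^2. \tag{14}$$

**Proof:** The first bound holds because $|\varphi|\le Cn^2/\ell$ on $[-C_0n,C_0n]$. At an aligned pair, let $m=2+\mu$ and $X=\log|R_m|$. Then $X$ is bounded above and $R_m^2X^2$ is bounded. Since $\varphi$ is tame, Lemma 1 and Taylor's theorem give

$$\begin{aligned}\mathcal L_r\varphi/y^2&=rE[R_m^2h(s+X)]-(1+r)h(s)+O(|y|)\\&=(r\kappa m^2-1)h(s)+rE[R_m^2X]\,h'(s)+O(|s|^{-3}).\end{aligned}$$

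Here $r\kappa m^2-1=\mu+O(\mu^2+\varepsilon)$ and $rE[R_m^2X]=\Gamma+O(|\mu|+\varepsilon)$. Since $|\mu|/|s|\le\mu^2+s^{-2}$, we obtain (13).

The first two claims in (b) follow from (8) and (a). Under (14), adding (8) and (13) gives

$$\frac{\mathcal D_r(2y^2+\varphi)}{y^2}=-\frac{(\mu-h)^2}2-\left(\frac\Gamma\beta-\frac12\right)(h^2+4\varepsilon)+O(\varepsilon|\mu|)+O\!\left(\frac{\mu^2+\varepsilon+s^{-2}}{|s|}\right).$$

As $\beta<2\Gamma$, the first two terms total at most $-c(\mu^2+\varepsilon+s^{-2})$. They absorb both errors, because $\varepsilon|\mu|\le\sqrt\varepsilon(\mu^2+\varepsilon)$. $\square$

The equation in (14) is solved by a cotangent, which stays finite on an interval of length $\pi\beta/(2\sqrt\varepsilon)$. This is the source of $\Lambda$. To use the whole interval, we must start the solution from a global supersolution at $\delta^*$ that equals $y^2(2+\beta/s)$ near zero. The next lemma builds one.

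Call a continuous $W$ with $W(0)=0$ *strict* if $\mathcal DW<0$ whenever $n>0$. Compactness yields the following fact.

> **Stability.** If $W$ is strict and $\rho>0$, then $\mathcal D_r\widetilde W<0$ on $\{n\ge\rho\}$ for all $\widetilde W$ uniformly close to $W$ and all $r$ close to $r^*$.

**Lemma 7.** *If the margin is positive and $\beta\in(0,2\Gamma)$, then some strict function $Z$ equals $\Omega(y)=y^2(2+\beta/s)$ on a neighborhood of zero.*

**Proof:** There are five steps.

**Step 1.** *There is a strict and tame $Z_1$ satisfying (12).*

Let $U$ be the counterpart of $V_{r^*}$ under a subsidy $\eta>0$ smaller than the margin. Then $U(0)=0$, and $U$ is tame by the proof of Lemma 3. It is strict, since $\mathcal DU\le-\eta u^4$ and $\mathcal DU(y,0)=-U(y)\le-cy^2$. Put
$$Z_1=(1-\lambda)U+\lambda(2y^2-|y|^{5/2}).$$
By Lemma 5, $Z_1$ satisfies (12) on a neighborhood that does not depend on $\lambda\in(0,1)$. By stability, it is strict for small $\lambda$.

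Lemma 1 gives $Z_1\ge V_{r^*}$. So by (11), there are $C_1$ and $s_0<0$ such that the two functions
$$k_\pm(s)=e^{-2s}Z_1(\pm e^s)-2+C_1/|s|$$
are nonnegative and bounded for $s\le s_0$. Let $k=(k_++k_-)/2$ for $s\le s_0$, and $k=0$ for $s>s_0$.

**Step 2.** *We have $\int_{s-1}^sk(t)\,dt\le C/|s|$ for $s\le s_0$.*

The idea is that excess curvature at one scale would force infinite curvature at a smaller one. Let $m=2+\mu$ with $\mu\in[0,1]$, and $X=\log|R_m|$. By (12) and Lemma 1, $\mathcal D^0Z_1\le0$ near the origin. Average this inequality over the two pairs $(y,u)=\pm(e^s,me^s)$, and divide by $e^{2s}$. The constant 2 contributes $-\mu^2/2$. The term $C_1/|s|$ contributes $O(\mu/|s|+s^{-2})$, as in Lemma 6. So for very negative $s$,

$$r^*E[R_m^2k(s+X)]-(1+r^*)k(s)\le\mu^2+\frac{C}{1+s^2}. \tag{15}$$

For every $s$, the left side is at most $CE[R_m^2;\,X\le s_0-s]\le Ce^{2(s_0-s)}$. Enlarging $C$ therefore makes (15) valid on all of $\mathbb R$.

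Let $\bar k$ be the convolution of $k$ with $\frac\nu2e^{-\nu|t|}$, for a small fixed $\nu\le1/2$. It is nonnegative, bounded and $C^1$, and it satisfies (15) with a new constant. Also $|\bar k'|\le\nu\bar k$, and so $|\bar k(s+t)-\bar k(s)|\le(e^{\nu|t|}-1)\bar k(s)$. Both $|R_m|(e^{\nu|X|}-1)$ and $R_m^2|X|(e^{\nu|X|}-1)$ are uniformly $O(\nu)$.

Let $\Delta(m)$ be the left side of (15) with $\bar k$ in place of $k$. For $m\in[2,3]$,
$$\Delta'(m)=r^*E\left[\xi R_m\,(2\bar k+\bar k')(s+X)\right]=\big(m/2+O(\nu)\big)\bar k(s)\ge\bar k(s)/2.$$
Since $r^*ER^2=1+r^*$, we also have $\Delta(2)=F'(s)$, where
$$F(s)=r^*E\left[R^2\int_0^{\log|R|}\bar k(s+t)\,dt\right]=\big(\Gamma+O(\nu)\big)\bar k(s).$$
Thus $F'+\mu\bar k/2\le\mu^2+C/(1+s^2)$ for all $s$ and all $\mu\in[0,1]$. Taking $\mu$ to be a small multiple of $\bar k(s)$ yields

$$F'(s)\le-cF(s)^2+\frac C{1+s^2}. \tag{16}$$

Suppose that $cF^2>2C/(1+s^2)$ at some $s_1<0$. As $s$ falls from $s_1$, (16) makes $F$ rise, while $2C/(1+s^2)$ falls. So the inequality persists on $(-\infty,s_1]$, and there $(1/F)'\ge c/2$. This is impossible for the positive function $1/F$. Hence $F(s)\le C/|s|$ for $s<0$. The claim follows from $\int_{s-1}^sk\le C\bar k(s)\le CF(s)$.

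**Step 3.** *There is a strict $Z_2$ satisfying (12), with $Z_2=y^2(2+O(1/|s|))$.*

I average over rescalings, in the spirit of Krylov's (2000) method of shaking the coefficients. For $\zeta\in(0,1]$, put
$$Z_2(y)=\frac1\zeta\int_0^\zeta e^{2t}Z_1(e^{-t}y)\,dt.$$
The linearized residual of the integrand at $(y,u)$ is $e^{2t}\mathcal D^0Z_1(e^{-t}y,e^{-t}u)$. The integrands are uniformly tame, and $n^3=o(n^{5/2})$. So $Z_2$ satisfies (12) on a neighborhood independent of $\zeta$. As $\zeta\to0$, $Z_2$ tends uniformly to $Z_1$. Fix $\zeta$ small enough that $Z_2$ is strict. Step 2 and $0\le k_\pm\le2k$ give the expansion.

**Step 4.** *There is a strict $Z_3=y^2(2+O(1/|s|))$ with $\mathcal DZ_3\le-cn^2/\ell^2$ near the origin.*

Let $Z_3=Z_2+\lambda\varphi$, where $\varphi$ is continuous and equals $y^2/s$ near zero. At aligned pairs near the origin, (13) gives $\mathcal L\varphi/y^2\le C\mu^2-\Gamma/(2s^2)$, while $\mathcal DZ_2/y^2\le-c\mu^2$. At the other pairs, $\mathcal DZ_2\le-cn^2$ and $\mathcal L\varphi=O(n^2/\ell)$. So the inequality holds for each small $\lambda>0$, on a neighborhood independent of $\lambda$. Stability gives strictness.

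**Step 5.** *We can replace $Z_3$ by $\Omega$ near zero.*

The function $h=\beta/s$ satisfies (14) with $\varepsilon=0$. So $\mathcal D\Omega\le-cn^2/\ell^2$ near the origin as well. Define a cutoff by $\chi(s)=1$ for $s\ge s_1$, and
$$\chi(s)=\max\{0,\ 1-\zeta\log(s/s_1)\}\qquad\text{for } s<s_1,$$
where $\zeta>0$ and $s_1<-1$ are to be chosen. Then $|\chi'|\le\zeta/|s|$. Put $Z=\chi Z_3+(1-\chi)\Omega$. At a given pair $(y,u)$ near the origin, let $\bar\chi=\chi(\log n)$. Then

$$\mathcal DZ=\bar\chi\,\mathcal DZ_3+(1-\bar\chi)\,\mathcal D\Omega+\mathcal L\Xi,\qquad\text{where}\quad\Xi=(\chi-\bar\chi)(Z_3-\Omega).$$

For $0<|z|\le C_0n$,
$$|\Xi(z)|\le\frac{C\zeta\,\big|\log(|z|/n)\big|}{\ell}\cdot\frac{z^2}{\ell}\le\frac{C\zeta n^2}{\ell^2},$$
with $C$ independent of $s_1$ and $\zeta$. Fix $\zeta$ small. Then $\mathcal DZ<0$ for $0<n\le\rho$, where $\rho$ does not depend on $s_1$. As $s_1\to-\infty$, $Z$ tends uniformly to $Z_3$, so it is eventually strict. It equals $\Omega$ for $s\le s_1e^{1/\zeta}$. $\square$

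**Proof of Proposition 2(a):** Fix $T\in(0,\pi\Gamma)$, and choose $\beta<2\Gamma$ with $T<\pi\beta/2$. Take $Z$ from Lemma 7, equal to $\Omega$ for $|y|\le\rho_1$, where $\rho_1<1/e$.

Let $\psi$ be a $C^2$ function on $(-\infty,0)$ that equals $2\cot(2t/\beta)$ on $[-T,0)$ and vanishes for $t\le-T-1$. Put
$$h_\varepsilon(s)=\sqrt\varepsilon\,\psi(\sqrt\varepsilon s).$$
This function has three properties.

- It is of class $M$, for one $M$ and all $\varepsilon$, because $|\psi^{(j)}(t)|\le M|t|^{-1-j}$.
- It satisfies (14) for $s\ge-T/\sqrt\varepsilon$, because $-\beta\psi'=\psi^2+4=4/\sin^2(2t/\beta)\ge\beta^2/t^2$ on $[-T,0)$.
- It is within $C\sqrt\varepsilon$ of $\beta/s$, because $\psi(t)-\beta/t$ is bounded.

Let $W_\varepsilon=y^2(2+h_\varepsilon(s))$ for $|y|\le\rho_1$, and $W_\varepsilon=Z$ elsewhere. Choose $\rho\le\rho_1/C_0$ small enough for Lemma 6. Since $W_\varepsilon\to Z$ uniformly, stability gives $\mathcal D_rW_\varepsilon<0$ on $\{n\ge\rho\}$ for small $\varepsilon$.

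On $\{n\le\rho\}$, Lemma 6 shows that the residual is nonpositive, except at aligned pairs with $s<-T/\sqrt\varepsilon$. There it is at most $Cy^2\le Ce^{-2T/\sqrt\varepsilon}$. By Lemma 1,

$$V_r\le W_\varepsilon+Ce^{-2T/\sqrt\varepsilon}. \tag{17}$$

At $y=0$ this reads $G\le Ce^{-2T/\sqrt\varepsilon}$. Letting $T\uparrow\pi\Gamma$ gives $\limsup\sqrt\varepsilon\log G\le-2\pi\Gamma$. Proposition 1 supplies the reverse inequality. $\square$

### 5.2 A Negative Margin

Below $\delta^*$, the quadratic $2y^2$ is a local supersolution with room to spare. If $G$ were extremely small, we could graft this quadratic onto the value function and so restore the trap at a slightly lower discount factor.

**Proof of Proposition 2(b):** The upper bound is in Lemma 2. Let $r_c\in(0,r^*)$ correspond to $\delta_c$. Take $r$ slightly above $r_c$, and put
$$r'=\frac{r_c+r}2,\qquad\lambda=\frac{r-r'}{r+r'},\qquad A=(1+\lambda)V_r.$$
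Since $r'(1+\lambda)=r(1-\lambda)$,

$$\mathcal D_{r'}A=(1-\lambda)\mathcal D_rV_r+\lambda(g-2V_r)\le\lambda(g-2V_0).$$

The continuous function $g-2V_0$ is negative whenever $n>0$. For $y\ne0$ this is because $g\le V_0$ and $V_0>0$, and for $y=0$ it is Assumption 2. Next, $r'$ is bounded away from $r^*$. So by (8), $\mathcal D_{r'}(2y^2)\le-cn^2$ for $n\le\rho$, with $c$ and $\rho$ independent of $r$.

Suppose that $G=V_r(0)\le d^2$ for some $d\in(0,1)$. For $\zeta\in(0,1)$, define
$$\omega(z)=\left(\frac d{\max\{|z|,d\}}\right)^\zeta,\qquad W=(1-\omega)A+\omega\cdot2y^2.$$
Then $W(0)=0$. Lemma 3 gives $|2z^2-A(z)|\le C\max\{|z|,d\}^2$.

First let $n\le\rho$, and put $\bar\omega=\omega(n)$. Then
$$\mathcal D_{r'}W\le-c\bar\omega n^2+\mathcal L_{r'}\Xi,\qquad\text{where}\quad\Xi(z)=(\omega(z)-\bar\omega)(2z^2-A(z)).$$
Only $|z|\le C_0n$ matters. If $C_0n\le d$, then $\Xi$ vanishes there. Otherwise, let $t=\max\{|z|,d\}/\max\{n,d\}\le C_0$. Then
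$$|\Xi(z)|\le C\bar\omega n^2\,t^2|t^{-\zeta}-1|\le C\zeta\bar\omega n^2.$$
Fix $\zeta$ small, independently of $r$ and $d$. Then $\mathcal D_{r'}W\le0$ on $\{n\le\rho\}$.

Now let $n\ge\rho$. Since $\sup|W-A|\le Cd^\zeta$, we have $\mathcal D_{r'}W\le-c\lambda+Cd^\zeta$. Choose $d$ so that $d^\zeta$ is a small multiple of $\lambda$. Then $\mathcal D_{r'}W\le0$ everywhere, and Lemma 1 gives $V_{r'}(0)=0$. This contradicts $r'>r_c$.

Hence $G>d^2=c\lambda^{2/\zeta}$. Since $\lambda$ is of order $\delta-\delta_c$, we may take $J=2/\zeta$. $\square$

## 6 Applications

The bounds on the value also determine the optimal policy at most scales. I first use this to find how long learning takes, and then return to the monopolist.

### 6.1 The Time to Learn

Call the trap *attracting* if $E\log|R|<0$. This is the usual stability criterion for a fixed point of a belief process (Smith and Sørensen, 2000). In this case $\Phi(\alpha)<1$ for small $\alpha>0$, while $\Phi(1)\ge ER=1$. By convexity, there is a unique $\gamma\in(0,1]$ with $\Phi(\gamma)=1$. If $R\ge0$, the trap is automatically attracting and $\gamma=1$.

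**Proposition 3.** *Suppose that the margin is positive and the trap is attracting. Let $I$ be an open interval containing $x^*$, with closure in $(0,1)$, and let $\tau$ be the first date at which the belief leaves $I$. Let $\delta\downarrow\delta^*$, and let the prior tend to $x^*$ at any rate. Then under any optimal policies,*

$$\sqrt{\delta-\delta^*}\,\log\tau\longrightarrow\frac{\gamma\Lambda}2\qquad\text{in probability.}$$

**Proof:** Put $B=\pi\Gamma/\sqrt\varepsilon$, so that $\sqrt G=e^{-(1+o(1))B}$. We must show that $B^{-1}\log\tau\to\gamma$. Fix $\zeta\in(0,1/2)$ and $0<\alpha<\gamma<\alpha'\le2$, and set $\underline y=e^{-(1-\zeta)B}$.

**Step 1.** *For each $\nu>0$ there is $\rho>0$ such that, for small $\varepsilon$, all optimal pairs with $|y|\le\rho$ obey*

$$|u-2y|\le\nu\max\{|y|,\underline y\}. \tag{18}$$

Take $U$ from Lemma 7. We have $V_{r^*}\le U$, with equality at zero, and so $\mathcal DV_{r^*}(0,u)\le-\eta u^4$. By continuity and Lemma 2, optimal actions $u$ tend to zero as $(y,\varepsilon)\to0$.

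Now combine (11) with (17), taking $T=(1-\zeta/2)\pi\Gamma$. Uniformly for small $y$,
$$V_r(y)=2y^2+O(y^2/|s|)+o(\underline y^2).$$
So by (8), an optimal pair satisfies
$$0=\mathcal D_rV_r\le-\tfrac12(u-2y)^2+C(\varepsilon+1/\ell)n^2+o(\underline y^2).$$
Since $n\le3|y|+|u-2y|$, this proves (18).

For $\underline y\le|y|\le\rho$, it follows that $y'/y=R+O(\nu+\rho)$. Recall that $\Phi(\alpha)<1<\Phi(\alpha')$. Choose $\nu$ and $\rho$ so small that $\{|y|\le\rho\}$ lies inside $I$, and that on this range

$$P|y|^\alpha\le(1-c)|y|^\alpha,\qquad P|y|^{\alpha'}\ge|y|^{\alpha'}. \tag{19}$$

**Step 2.** *With probability tending to one, $\tau\ge e^{\alpha(1-2\zeta)B}$.*

If $|y|\le\underline y$, then (18) gives $|y'|\le C\underline y$. Thus $P|y|^\alpha\le|y|^\alpha+C\underline y^\alpha$ for all $|y|\le\rho$. Stop the process when $|y|\ge\rho$, and let $y_0$ be its starting point. Then
$$\rho^\alpha\Pr(\tau\le t)\le|y_0|^\alpha+Ct\,\underline y^\alpha.$$
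At $t=e^{\alpha(1-2\zeta)B}$ the right side tends to zero.

**Step 3.** *Throughout $I$, an optimal action multiplies $d=|y|+\sqrt G$ by at least $1+c$ with chance at least $c$. This constant does not depend on $\zeta$, $\alpha$, $\alpha'$ or $\rho$.*

First, $|u|\ge cd$. When $d$ is small and $|u|\le d$, this follows from Lemma 3, since
$$cd^2\le V_r(y)=g+r(PV_r-V_r)\le C|u|d.$$
When $d$ is bounded away from zero, it follows from $\mathcal DV_{r^*}(y,0)\le-cy^2$, continuity and Lemma 2.

The increment $y'-y$ has mean zero and is at most $C|u|$ in size. On $I$, its variance is at least $c\int(f^H-f^L)^2d\sigma\ge cu^2$. So its positive and negative parts each have mean at least $c|u|$. It therefore exceeds $c|u|$ in either prescribed direction with chance at least $c$.

**Step 4.** *With probability tending to one, $\tau\le e^{(\alpha'+C\zeta)B}$, where $C$ does not depend on $\zeta$ or $\alpha'$.*

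Start anywhere in $I$. By Step 3, the process reaches $|y|\ge2\underline y$ within $C\zeta B$ periods with chance at least $e^{-C\zeta B}$.

From there, run it until $|y|$ leaves $(\underline y,\rho)$. By optional stopping and the second inequality in (19), it leaves at the top with chance at least $c\underline y^{\alpha'}$. By the first inequality, this stage lasts more than $B^2$ periods with chance at most $C\underline y^{-\alpha}(1-c)^{B^2}=o(\underline y^{\alpha'})$.

Once $|y|\ge\rho$, Step 3 takes the belief out of $I$ in boundedly many periods, with chance bounded below. So each block of $\lceil2B^2\rceil$ periods produces an exit with conditional chance at least $ce^{-(\alpha'+C\zeta)B}$. The claim follows after enlarging $C$.

Finally, let $\zeta\downarrow0$ and $\alpha,\alpha'\to\gamma$. $\square$

Step 1 also works at $\delta=\delta^*$ itself, with $\underline y=0$ and $Z$ in place of (17). So when the margin is positive, $V_{r^*}\sim2y^2$ and every optimal policy has $u\sim2y$. At the threshold, the curvature of the value and the slope of the policy are both exactly twice their myopic counterparts.

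### 6.2 McLennan's Monopolist

Let prices range over $[3/4,3/2]$, and let a sale occur with chance $p[1-e_\theta(a-1)]$. The demand curves cross at the price 1, where the chance of a sale is $p\in(0,1)$ and the elasticities satisfy $0<e_H<1<e_L$. Call the parameters *admissible* if all sale probabilities lie in $[0,1]$. Assumptions 1 and 2 then hold, and $x^*$ is the belief at which the expected elasticity is one.

Put $S_0=(1-e_H)(e_L-1)$. By (4), $R$ equals $1+S_0$ after a sale and $1-pS_0/(1-p)$ otherwise. Therefore

$$\delta^*=\frac{1-p}{1-p+p\,(1-e_H)^2(e_L-1)^2}. \tag{20}$$

**Proposition 4.** *(a) The margin is positive if $p=1/2$, $e_He_L=1$ and $e_L\le2$. It is also positive for all admissible parameters in a neighborhood of this family. There, learning is complete if and only if $\delta$ exceeds (20), and Propositions 2(a) and 3 apply with $\gamma=1$.*

*(b) The margin is negative if $p=e_H=1/2$ and $e_L$ is close to one.*

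The proof is in Appendix A. In case (a), the quadratic $2y^2$ is a supersolution over the whole range of beliefs. In case (b), the firm at $x^*$ is almost sure of a state in which the uninformative price is almost optimal. Small experiments are then nearly worthless, but a direct test of the unlikely state pays.

**Example: The Monopolist of §2.** Here $p=1/2$, $e_H=1/2$ and $e_L=2$. So $\delta_c=4/5$, and $R$ equals $3/2$ or $1/2$ with equal chances. Formula (5) gives (2). The time to leave the trap is
$$\exp\left(\frac{1.857\ldots+o(1)}{\sqrt{\delta-4/5}}\right).$$
At $\delta=0.81$ the leading term is about $10^8$ periods. This figure is only indicative, since I have not bounded the $o(1)$.

## A Proof of Proposition 4

**Part (a).** Let $p=1/2$, $e_He_L=1$ and $e_L\le2$. Let $e=xe_H+(1-x)e_L$ be the expected elasticity, and put $w=1-e=2y$. Then $w\in[-1,1/2]$, $u\in[-1/4,1/2]$, and $g=wu-eu^2$.

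The variance of the elasticity is $S=(e-e_H)(e_L-e)$. By Bayes' rule, $w$ rises by $uS/(1-eu)$ after a sale and falls by $uS/(1+eu)$ otherwise. The variance of this step is $u^2S^2/(1-e^2u^2)$, read as zero when $S=0$. Since $r^*=1/S_0^2$,

$$-2\mathcal D(2y^2)=(w-u)^2+u^2\left[1-2w-\frac{(S/S_0)^2}{1-e^2u^2}\right].$$

This is positive at $w=-1$, so assume that $w>-1$. As $e_He_L=1$, we have $S=S_0e-w^2$. As $e_L\le2$, we have $S_0\le1/2$. Therefore $0\le S/S_0\le e-2w^2=(1-2w)(1+w)$, and

$$-2\mathcal D(2y^2)\ge F\equiv(w-u)^2+\frac{u^2(1-2w)\,Q}{1-e^2u^2},\qquad\text{where}\quad Q=w^2(3+2w)-e^2u^2.$$

**Claim 1.** *We have $F\ge0$, with equality only if $w=u=0$ or $w=u=1/2$.*

If $Q\ge0$, then $F\ge(w-u)^2$. On the diagonal, $Q=w^2(2+4w-w^2)$, which is positive for nonzero $w\in[-1/4,1/2]$. This leaves only the two stated zeros.

If $Q<0$, then $u\ne0$. Put $t=|w/u|$. There are three cases.

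- Let $w\ge0$. Then $e\le1$, $-Q\le u^2(1-3t^2)$, and $u^2/(1-e^2u^2)\le1/3$. So
$$F/u^2\ge(1-t)^2-\tfrac13(1-3t^2)=2(t-\tfrac12)^2+\tfrac16>0.$$

- Let $w<0<u$. Then $1-e^2u^2\ge(1+w)(3-w)/4$. Also $(1-2w)(1+w)\le9/8$. Hence
$$\frac Q{1-e^2u^2}=1-\frac{(1-2w)(1+w)^2}{1-e^2u^2}\ge-\frac12.$$
Since $u\le1/2$, we get $F/u^2\ge(1-2w)^2-\frac12(1-2w)>0$.

- Let $w<0$ and $u<0$. Then $Q<0$ implies $|w|<(1+|w|)/4$, so $|w|<1/3$. Thus $1-2w\le5/3$, $1-e^2u^2\ge8/9$, and $-Q\le u^2(16/9-7t^2/3)$. Since $u^2\le1/16$,
$$\frac F{u^2}\ge(1-t)^2+\frac{35}{128}t^2-\frac5{24}\ge\frac{35}{163}-\frac5{24}>0.$$

**Claim 2.** *The margin is positive at these parameters and at nearby ones.*

Let $\varphi$ be continuous on $\mathbb R$, equal to $-|y|^{5/2}$ near zero and to 1 at $y=1/4$. Put $W=2y^2+\lambda\varphi$, with $\lambda\in(0,1)$.

Near zero, $W=(1-\lambda)2y^2+\lambda(2y^2-|y|^{5/2})$. So Claim 1 and Lemma 5 give $\mathcal DW\le-c\lambda n^{5/2}$ on a neighborhood independent of $\lambda$.

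The point $w=u=1/2$ is feasible only when $e_L=2$, and the state is then known. So $\mathcal L\varphi=-1$ at that point, and $\mathcal DW<0$ on a neighborhood of it that is independent of $\lambda$.

Elsewhere, $\mathcal DW<0$ for small $\lambda$, by Claim 1 and compactness. Fix such a $\lambda$. Then $\mathcal DW\le-\eta u^4$ everywhere, for some $\eta>0$. Lemma 1, applied to the subsidized problem, shows that the margin is at least $\eta$.

The same $W$ works for nearby admissible parameters, each problem having its own coordinates and its own $r^*$. Indeed, the law of $\xi$ varies continuously and the errors in (6) are locally uniform, so (12) holds on a common neighborhood of the origin. Outside that neighborhood, the residual stays negative by its joint continuity in $(x,a,p,e_H,e_L)$. Finally, $R>0$ for these parameters, so $\gamma=1$.

**Part (b).** Put $z=e_L-1$. Then $x^*\ge cz$ and $1-\delta^*\le z^2/4$. Starting at $x^*$, charge $3/2$ for $\lceil z^{-1/2}\rceil$ periods. The chance of a sale is $3/8$ in state $H$ and at most $1/4$ in state $L$. Keep this price forever if the frequency of sales exceeds $5/16$, and otherwise return to the price 1.

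The test costs $O(z^{3/2})$. By Hoeffding's inequality, it errs with chance at most $\exp(-cz^{-1/2})$. In state $H$, the price $3/2$ earns $g=1/8$. Therefore
$$G(\delta^*)\ge cz-Cz^{3/2}-C\exp(-cz^{-1/2}),$$
which is positive for small $z$. $\square$
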